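# The Regret Trade-off of u-Adaptive Heavy-Tailed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states and $A$ actions, where states may be revisited. Under every policy, the expected episode length is at most a known $H$, and the largest absolute running total of the rewards has $(1+\epsilon)$-th moment at most $u$, for some $\epsilon\in(0,1]$. We show that, up to factors polylogarithmic in $SAHT$, learning for $T$ episodes is as hard as a heavy-tailed bandit with $SA$ arms. In units of $u^{\frac1{1+\epsilon}}$:

- If $u$ is unknown, the minimax regret is $(SA)^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}$, and the bandit trade-off of Genalti and Metelli between instance-dependent and worst-case rates is attained.
- If $(\epsilon,u)$ is known, or if neither is known but the rewards are non-positive, it is $(SA)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$.

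The lower bounds assume $S,A\ge2$, $H\ge3+\log_2S$ and $T\ge SA$. The upper bounds hold for every $T$ and have no additive $S^2A$ term. To our knowledge, in the presence of cycles this is new even for bounded returns.

## 1 Preliminaries

A *stochastic path problem* has states $[S]$, actions $[A]$ with $A\ge2$, an initial state $s_1$ and a terminal state $\bot$. An *instance* $\underline\nu$ assigns to each pair $i=(s,a)$ the law $\nu_i$ of an outcome $x=(r,s')$, made of a real reward and a next state. An episode starts at $s_1$ and reaches $\bot$ after $\tau$ steps. Write
$$G_h:=r_1+\dots+r_h,\qquad G:=G_\tau,\qquad \bar G:=\max_{h\le\tau}|G_h|.$$
For $\epsilon\in(0,1]$ and $u>0$, let
$$\mathcal M_{\epsilon,u}:=\{\underline\nu:\ \mathbb E^\pi[\tau]\le H\ \text{ and }\ \mathbb E^\pi[\bar G^{1+\epsilon}]\le u\ \text{ for every history-dependent policy }\pi\}.$$
The learner knows $S$, $A$ and $H$.

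The case $S=H=1$ is the heavy-tailed bandit of Bubeck et al. [2013]. Finite-horizon MDPs are included if $S$ counts state–stage pairs. Both conditions concern only the initial state, so rarely reached states may have arbitrarily large values. Unreachable states play no role and are ignored.

Let $J(\pi):=\mathbb E^\pi[G]$. Its maximum $J^*$ is attained by a deterministic stationary policy $\pi^*$ [Bertsekas and Tsitsiklis, 1991]. If $\pi_t$ is the policy of episode $t$, the regret is
$$R_T(\underline\nu):=\mathbb E\Big[\sum_{t\in[T]}(J^*-J(\pi_t))\Big].$$
Throughout, $C,C_0,C_1,\dots$ are absolute constants, $C$ may change between lines, and
$$p:=1+\epsilon,\quad q:=\tfrac{1+\epsilon}{\epsilon},\quad \sigma:=u^{1/p},\quad L:=\lceil\log_2(2SAHT)\rceil,\quad \Lambda:=SAL^4.$$
Each episode contributes at most $2\sigma$ to the regret. We use the two notions of rate from Hadiji and Stoltz [2020] and the note of Genalti and Metelli.

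**Definition 1.1** (Distribution-free rate)**.** A strategy that does not know $u$ has rate $\Phi_{free}$ if $R_T(\underline\nu)\le\sigma\Phi_{free}(T)$ for all $u$, all $\underline\nu\in\mathcal M_{\epsilon,u}$ and all $T$.

**Definition 1.2** (Distribution-dependent rate)**.** It has rate $\Phi_{dep}$ if $\limsup_{T}R_T(\underline\nu)/\Phi_{dep}(T)<+\infty$ for all $u$ and all $\underline\nu\in\mathcal M_{\epsilon,u}$.

For bandits, that note shows that $\Phi_{dep}\Phi_{free}^q$ is at least of order $T^q$. Genalti and Metelli [2026] match this by exploring uniformly and then committing. Genalti et al. [2024] and Do and Nguyen [2026] study assumptions that remove this price. In an MDP, uniform exploration can be exponentially slow, and the usual optimistic bonuses need the scale of the rewards.

Earlier work on heavy-tailed tabular MDPs bounds the moments of single rewards and pays polynomial factors in the horizon [Zhuang and Sui, 2021, Chen et al., 2026]. Cassel and Rosenberg [2026] allow non-negative losses of finite unknown variance in finite-horizon MDPs.

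The closest model to ours is that of Dann et al. [2023], where each reward is bounded. Their leading term is the one we obtain for $\epsilon=1$ and known $u$. Their bound also contains a term $BS^2A$, where $B$ is a given bound on the optimal values of all states. They show that adapting to the scale is free for costs but not for gains. An additive $S^2A$ term also appears in Zhang et al. [2021] and Tarbouriech et al. [2021]. Zhang et al. [2024] remove it for stage-dependent finite-horizon MDPs, by an argument that uses the absence of cycles.

In our setting this term is not of lower order, because it is multiplied by a clipping level that grows with $T$. Removing it in the presence of cycles is our main technical step (Lemma 3.3). We make no claim about computational cost.

## 2 Lower Bound

We embed the bandit arguments of Genalti and Metelli and of Bubeck et al. [2013] in a tree. In part (i), the rare large reward becomes a rare long excursion, so the heavy tail comes from the dynamics alone.

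**Theorem 2.1** (The trade-off is necessary)**.** Let $S\ge2$ and $H\ge3+\log_2S$.

(i) There is an instance $\underline\nu\in\mathcal M_{\epsilon,1}$ on which every strategy with $0<\Phi_{free}(T)\le T/12$ satisfies
$$R_T(\underline\nu)\ge\frac{SA}{8}\Big(\frac{T}{12\,\Phi_{free}(T)}\Big)^q.$$
Consequently, $\Phi_{free}(T)\ge\frac1{12}(SA)^{\frac1{q+1}}T^{\frac q{q+1}}$ for $T\ge SA$. This holds even if the rewards are known, deterministic and in $\{0,1\}$.

(ii) For $T\ge SA$, every strategy, even one that knows $(\epsilon,u)$, has regret at least $\frac1{48}\sigma(SA)^{1/q}T^{1/p}$ on some instance of $\mathcal M_{\epsilon,u}$ with non-positive rewards.

*Proof.* Arrange $S-1$ states in a binary tree rooted at $s_1$, of depth at most $\log_2S$. Its edges are deterministic actions with reward zero. The other $K=(S-1)(A-1)+1$ pairs of these states end the episode, and we call them arms. Note that $K-1\ge SA/4$. Let $s_\circ$ be the remaining state.

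(i) In $\underline\nu$, one arm pays 1 and the others pay 0. Write $\Phi=\Phi_{free}(T)$ and $\beta=(12\Phi/T)^q$. Some arm $i$ that pays 0 has an expected number of uses $N_i\le R_T(\underline\nu)/(K-1)\le\Phi$.

In the alternative instance, arm $i$ leads to $s_\circ$ with probability $\beta$. There, every action pays 1 and ends the episode with probability $\beta/2$, and otherwise stays at $s_\circ$. The length of this excursion has mean $2/\beta$ and second moment at most $8/\beta^2$. Thus arm $i$ has value 2, the expected episode length is at most $H$, and the moment condition holds with $\sigma=3\beta^{-1/q}$. By Definition 1.1, the regret on the alternative is at most $T/4$.

Couple the two runs until $s_\circ$ is entered, which has probability at most $\beta N_i$. If $\beta N_i\le1/2$, the expected number of uses of arm $i$ in the alternative is at most $N_i+T/2\le7T/12$. The regret there is then at least $5T/12$, a contradiction. Hence $N_i>1/(2\beta)$, which is the first claim. The second follows from $R_T(\underline\nu)\le\Phi$, and is immediate if $\Phi>T/12$.

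(ii) Let $\beta=K/(8T)$. In a reference instance, each arm pays $-\sigma\beta^{-1/p}$ with probability $\beta$, and 0 otherwise. Instance $i$ lowers this probability to $\beta/2$ for arm $i$. The KL divergence from the reference run to run $i$ is at most $\beta N_i$, where the expected counts $N_i$ of the reference run sum to $T$.

By Pinsker's inequality, the fraction of episodes using arm $i$ in instance $i$, averaged over $i$, is at most $1/K+\sqrt{\beta T/(2K)}\le3/4$. Every other episode loses $\sigma\beta^{1/q}/2$. The average regret is therefore at least $\sigma T\beta^{1/q}/8$, which gives the claim. ∎

## 3 Upper Bound for Known u

We describe an algorithm $\mathsf B(M)$ for $T$ episodes, with a scale $M\in(0,+\infty]$. Let $m:=64L$.

**Data.** The successive outcomes of each pair fill *slots* of levels $\ell=0,\dots,2L$, in this order. A slot of level $\ell$ consists of $m$ *blocks* of $2^\ell$ consecutive outcomes. There are $D:=SA(2L+1)$ slots in total. The *current* slot of a pair is its last complete slot, if any. The *profile* $P_t$ lists the current slots at the start of episode $t$.

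**Planning.** Before episode $t$, draw a fresh uniform *selection* $c_t\in[m]^D$, which picks one block in each slot. For $V\in\mathbb R^S$, with $V(\bot):=0$, let
$$f_V(r,s'):=\max\{-1,\min\{1,\ r/M+V(s')\}\}.$$
If $B$ is the selected block in the current slot of pair $i$, set
$$Q_V(i):=\min\Big\{1,\ \ln\Big(\frac1{|B|}\sum_{x\in B}e^{f_V(x)}\Big)+\frac m{|B|}\Big\}.$$
Set $Q_V(i):=1$ if $i$ has no complete slot, and let $(\mathcal TV)(s):=\max_aQ_V(s,a)$.

The operator $\mathcal T$ is monotone, takes values in $[-1,1]^S$, and satisfies $\mathcal T(V-\lambda)\ge\mathcal TV-\lambda$ for constants $\lambda\ge0$. By the Knaster–Tarski theorem, it has a greatest fixed point $V_t$, which dominates every $V$ with $V\le\mathcal TV$. Episode $t$ follows $\pi_t(s)\in\arg\max_aQ_{V_t}(s,a)$, with a fixed rule for ties.

Exponential utilities were used for optimism by O'Donoghue [2021]. Our analysis borrows the freezing of one state from Agarwal et al. [2020] and the counting of profiles from Zhang et al. [2024]. The random selection is what allows us to combine these two ideas.

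**Lemma 3.1** (One block)**.** Let $x_1,\dots,x_N$ be i.i.d., let $f$ be a fixed function with values in $[-1,1]$, and let $\hat f:=\ln(\frac1N\sum_ke^{f(x_k)})$. Then:

(a) $\omega(f):=N\big(\hat f-\frac12\ln\mathbb E e^{2f}\big)$ satisfies $\mathbb E e^{\omega(f)/8}\le1$.

(b) $\mathbb P(\hat f+m/N<\mathbb Ef)\le e^{-m/16}$.

*Proof.* (a) Let $g=e^f/(\mathbb Ee^{2f})^{1/2}\le e^2$. Then $\omega(f)\le\sum_k(g(x_k)-1)$. Since $\mathbb Eg^2=1$, we have $\mathbb E(g-1)=-\frac12\mathbb E(g-1)^2$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb Ee^{(g-1)/8}\le1$.

(b) We may assume $m/N\le2$. Let $\zeta=f-\mathbb Ef\in[-2,2]$, so that $e^\zeta-1\ge\zeta+\zeta^2/4$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\mathbb Ee^{-(e^\zeta-1)/4}\le\mathbb E[1-\zeta/4]=1.$$
By Markov's inequality, with probability at least $1-e^{-m/16}$ the sample mean of $e^\zeta$ is at least $1-\frac m{4N}\ge e^{-m/N}$. ∎

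The next lemma is a strong data-processing argument, in the spirit of Ahlswede and Gács [1976]. Let $\delta:=4^{-L}$, and say that $c$ *avoids* $y$ if $c_j\ne y_j$ for all $j$.

**Lemma 3.2** (Random sub-boxes)**.** Let $\mathcal C\subseteq[m]^d$ have density $\mu\ge\delta$. Let $\mu_y$ be its density among the vectors that avoid $y$. Then $\mu_y\ge\delta/2$ for at least half of all $y\in[m]^d$.

*Proof.* Draw $c$ uniformly from $\mathcal C$, and then $y$ uniformly among the vectors avoiding $c$. The law of $y$ has density $\mu_y/\mu$ with respect to the uniform law.

Let $U$ be uniform on $[m]$. In one coordinate, an input law $\alpha$ gives the output law $\alpha'=(1-\alpha)/(m-1)$. By Pinsker's inequality,
$$KL(\alpha'\|U)\le\chi^2(\alpha'\|U)=\frac{m\|\alpha-U\|_2^2}{(m-1)^2}\le\frac4m\cdot\frac{\|\alpha-U\|_1^2}2\le\frac4mKL(\alpha\|U).$$
Given $c_{<j}$, the coordinate $y_j$ is independent of $y_{<j}$. The chain rule and convexity therefore give
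$$KL(y\|U^d)\le\sum_j\mathbb E\,KL(y_j|c_{<j}\,\|\,U)\le\frac4mKL(c\|U^d)=\frac4m\ln\frac1\mu\le\frac18.$$
Pinsker's inequality now yields $\mathbb E_{y\sim U^d}(1-\mu_y/\mu)_+\le1/4$, and Markov's inequality concludes. ∎

We measure the error of a pair $i$ in episode $t$ by
$$z_t(i):=\Big(Q_{V_t}(i)-\tfrac12\ln\mathbb E_{\nu_i}e^{2f_{V_t}}\Big)_+\in[0,2].\tag{1}$$
Let $Z_t$ be the sum of $z_t(s_h,a_h)$ over the steps of that episode.

**Lemma 3.3** (Total error)**.** $\mathbb E\sum_{t\in[T]}\min\{Z_t,1\}\le C\Lambda$.

*Proof.* Draw in advance an infinite i.i.d. sequence of outcomes for each pair, to be read in order. Blocks occupy fixed positions in these sequences, so they are independent. Moreover, $c_t$ is independent of all these data and of $P_t$.

*Step 1: freezing a state.* Fix a profile $P$, a selection $c$, and a slot $j$ that is current in $P$. Suppose that $j$ belongs to a pair at state $s$ and has block size $N$. For $v\in[-1,1]$, replace coordinate $s$ of $\mathcal T$ by the constant $v$, and let $V^v$ be the greatest fixed point of the resulting operator. This family does not depend on slot $j$, and it has two properties.

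First, $V^v\le V^{v'}\le V^v+(v'-v)$ for $v\le v'$. Indeed, $V^v$ is a subsolution for $v'$, and $V^{v'}-(v'-v)$ is a subsolution for $v$.

Second, the greatest fixed point $V$ of $\mathcal T$ equals $V^v$ for $v=V(s)$. Indeed, $V$ is a fixed point of the modified operator, so $V\le V^v$. Then $V^v(s)=\mathcal TV(s)\le\mathcal TV^v(s)$, so $V^v\le\mathcal TV^v$ and $V^v\le V$.

Define
$$w_j(P,c):=\sup_{v\in[-1,1]}\omega(f_{V^v})_+,$$
where $\omega$ is computed on block $c_j$ of slot $j$. The map $v\mapsto\omega(f_{V^v})$ is $2N$-Lipschitz. Applying Lemma 3.1(a) on a grid of spacing $1/N$ gives
$$\mathbb E\big[e^{w_j(P,c)/8}\,\big|\,\text{all other blocks}\big]\le1+e^{1/8}(2N+1)\le\Gamma:=5\cdot4^L.\tag{2}$$
By the second property, the pair $i$ with current slot $j$ satisfies
$$z_t(i)\le\big(m+w_j(P_t,c_t)\big)/N.\tag{3}$$

*Step 2: a joint bound over slots.* Because of cycles, the bounds (2) cannot be multiplied over $j$. We pass to quantiles over the selection. With the data fixed, let $\theta_j(P)$ be the largest $\theta$ such that $w_j(P,c)\ge\theta$ for at least a fraction $\delta$ of all $c$.

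Fix a deterministic set of slots $\mathcal J$ and, for each $j\in\mathcal J$, a deterministic profile $P^j$ in which $j$ is current. We claim that
$$\mathbb E\exp\Big(\frac1{2m}\sum_{j\in\mathcal J}\Big(\frac{\theta_j(P^j)}8-\ln\frac2\delta\Big)\Big)\le\Gamma^D.\tag{4}$$

For $y\in[m]^D$, call block $y_j$ of each slot $j$ *held out*. Let $F_j(y)\ge1$ be the average of $e^{w_j(P^j,c)/8}$ over the selections $c$ with
$$c_j=y_j\qquad\text{and}\qquad c_{j'}\ne y_{j'}\ \text{ for all }j'\neq j.$$
The only held-out block on which $F_j(y)$ depends is the one in slot $j$. Given the blocks that are not held out, the $F_j(y)$ are therefore independent. Hence (2) gives
$$\mathbb E\prod_{j\in\mathcal J}F_j(y)\le\Gamma^D\qquad\text{for every }y.\tag{5}$$

Now fix the data and let $y$ be uniform. The set $\{c:w_j(P^j,c)\ge\theta_j(P^j)\}$ has density at least $\delta$, so it has density at least $\delta$ within some slice $\{c_j=k\}$. We have $y_j=k$ with probability $1/m$. By Lemma 3.2 applied to the other coordinates, with probability at least $1/(2m)$,
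$$F_j(y)\ge\tfrac\delta2\,e^{\theta_j(P^j)/8}.$$
Since $F_j\ge1$, it follows that
$$\mathbb E_y\ln F_j(y)\ge\frac1{2m}\Big(\frac{\theta_j(P^j)}8-\ln\frac2\delta\Big).$$
Sum over $j$ and use Jensen's inequality in the form $\exp(\mathbb E_y\sum_j\ln F_j)\le\mathbb E_y\prod_jF_j$. Then (5) gives (4).

*Step 3: counting profiles.* Let $\bar\theta_j$ be the maximum of $\theta_j(P_t)$ over the episodes in which $j$ is current, or 0 if there are none. The sequence $P_1,\dots,P_T$ is determined by the episode, if any, in which each slot is completed. If we also specify a maximizing episode for each slot, there are at most $(T+1)^{2D}$ possibilities. Each of them determines a choice of $\mathcal J$ and $(P^j)$.

Apply (4) to all these choices, and use $\mathbb E\max_kY_k\le\ln\sum_k\mathbb Ee^{Y_k}$. This gives
$$\mathbb E\sum_j\bar\theta_j\le8D\ln\frac2\delta+16mD\big(\ln\Gamma+2\ln(T+1)\big)\le CDL^2.\tag{6}$$

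*Step 4: summing.* Since $c_t$ is fresh, the inequalities $w_j(P_t,c_t)\le\theta_j(P_t)$ hold for all $t$ and all current $j$, except with probability $TSA\delta\le1/T$. The expected total number of steps is at most $HT$, so no slot of level $2L$ is completed, except with probability $1/T$. These two exceptions contribute at most 2 to the expectation in the lemma.

Suppose that neither occurs. At most $D$ episodes complete a slot, and at most $mSA$ episodes visit a pair with no complete slot. In the remaining episodes, a pair is visited at most $2mN$ times in total while its current block size is $N$. By (3),
$$\sum_t\min\{Z_t,1\}\le D+mSA+2m\sum_j(m+\bar\theta_j).$$
By (6), the right-hand side has expectation at most $CDL^3\le C\Lambda$. ∎

We now turn to the heavy tails. Let $M<+\infty$, and let $\mathbb E_t$ denote expectation given the past and $c_t$. Define an observable statistic $X_t\in[0,1]$ of episode $t$ as follows. Set $X_t:=1$ if $\bar G>M$, or if some step *underflows*, meaning $r_h/M+V_t(s_{h+1})<-1$. Otherwise set $X_t:=(G/M)^2$.

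**Lemma 3.4** (One episode)**.** There is an event $\mathcal G_t$, determined before episode $t$ and of probability at least $1-1/T$, on which
$$\mathbb E_tX_t\le C(\sigma/M)^p,\tag{7}$$
$$J^*-J(\pi_t)\le4uM^{-\epsilon}+\mathbb E_t\big[|G|\mathbf 1\{|G|>M\}\big]+CM\,\mathbb E_t\big[X_t+\min\{Z_t,1\}\big].\tag{8}$$
If the rewards are non-positive, the term $4uM^{-\epsilon}$ can be dropped.

*Proof.* Rescale the rewards so that $M=1$.

*Optimism.* For a trajectory, let $Y:=\min\{G,\,1+\min_{0\le h<\tau}G_h\}$, with $Y:=0$ for the empty trajectory. Let $W(s):=\mathbb E_s^{\pi^*}[Y]$, where the episode starts at $s$. We have $Y=\min\{1,r_1+Y'\}$, where $Y'$ refers to the rest of the trajectory. Jensen's inequality gives $W(s)\le\mathbb E\min\{1,r+W(s')\}$ under $\nu_{(s,\pi^*(s))}$. Hence $W^+:=\max\{W,-1\}$ satisfies
$$W^+(s)\le\mathbb E_{\nu_{(s,\pi^*(s))}}f_{W^+}.$$

Apply Lemma 3.1(b) to the fixed function $f_{W^+}$ and to all blocks of the pairs $(s,\pi^*(s))$. Except with probability $S(2L+1)me^{-4L}\le1/T$, we get $W^+\le\mathcal TW^+$ in every episode. Thus $\mathcal G_t:=\{V_t\ge W\}$ has the stated probability. Also,
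$$W(s)\ge-\mathbb E^{\pi^*}_s[\bar G],\qquad W(s_1)\ge J^*-\mathbb E^{\pi^*}(2\bar G-1)_+\ge J^*-4u.\tag{9}$$
For non-positive rewards $Y=G$, so $W(s_1)=J^*$.

*Proof of (7).* Let $\mathcal D:=\{s:\mathbb E_s^{\pi^*}[\bar G]>1/2\}$. Consider the policy that follows $\pi_t$ until it enters $\mathcal D$, and $\pi^*$ afterwards. The running totals of the continuation are at most $2\bar G$ in absolute value. The moment bound for this policy and Jensen's inequality give $2^{-p}\,\mathbb P_t(\text{enter }\mathcal D)\le2^pu$.

If $\bar G\le1/4$, all rewards are at least $-1/2$. On $\mathcal G_t$, an underflow then requires entering $\mathcal D$, by (9). Since $\mathbb P_t(\bar G>1/4)\le4^pu$ and $G^2\mathbf 1\{\bar G\le1\}\le\bar G^p$, we obtain (7).

*Proof of (8).* Let $Z^h$ be the sum of $z_t$ over the first $h$ steps. Define $U_0:=V_t(s_1)$ and
$$U_h:=G_{h-1}+Z^h+f_{V_t}(r_h,s_{h+1}).$$
Let $\vartheta$ be the first step $h$ that ends the episode, underflows, has $|G_h|>1$, or has $Z^h>1$.

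For $h\le\vartheta$, no earlier step has underflowed, so $U_{h-1}\le G_{h-1}+Z^{h-1}+V_t(s_h)$. Since $V_t(s_h)=Q_{V_t}(s_h,a_h)$, definition (1) shows that $e^{2U_{h\wedge\vartheta}}$ is a submartingale. It is bounded by $e^{10}$. Therefore
$$1+2V_t(s_1)\le e^{2V_t(s_1)}\le\mathbb E_te^{2U_\vartheta}.$$

Let $\mathcal E$ be the event that $\bar G\le1$, $Z_t\le1$ and no step underflows. On $\mathcal E$ we have $U_\vartheta\le G+Z_t\in[-1,2]$, and so $e^{2U_\vartheta}\le1+2G+C(G^2+Z_t)$. Also, $\mathbf 1_{\mathcal E^c}\le X_t+\min\{Z_t,1\}$. Hence
$$V_t(s_1)\le\mathbb E_t[G\mathbf 1_{\mathcal E}]+C\,\mathbb E_t[X_t+\min\{Z_t,1\}].$$
Finally,
$$\mathbb E_t[G\mathbf 1_{\mathcal E}]\le J(\pi_t)+\mathbb P_t(\mathcal E^c)+\mathbb E_t[|G|\mathbf 1\{|G|>1\}].$$
Combining these two inequalities with $V_t(s_1)\ge W(s_1)$ and (9) proves (8). ∎

**Theorem 3.5** (Known moment bound)**.** On every $\underline\nu\in\mathcal M_{\epsilon,u}$ and for every $M<+\infty$, there are random variables $\xi_t\ge0$ such that the policies of $\mathsf B(M)$ satisfy
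$$J^*-J(\pi_t)\le C_0(uM^{-\epsilon}+M\xi_t),\qquad\mathbb E\sum_{t\in[T]}\xi_t\le C_0\Lambda.\tag{10}$$
In particular, $M=\sigma(T/\Lambda)^{1/p}$ gives $R_T(\underline\nu)\le C\sigma(SAL^4)^{1/q}T^{1/p}$.

*Proof.* Let $\xi_t:=\mathbb E_t\min\{Z_t,1\}+\mathbf 1_{\mathcal G_t^c}$. On $\mathcal G_t$, use (7), (8) and $|G|\mathbf 1\{|G|>M\}\le|G|^pM^{-\epsilon}$. Outside $\mathcal G_t$, use $2\sigma\le2(uM^{-\epsilon}+M)$. Lemma 3.3 bounds the sum of the $\xi_t$. ∎

When $\bar G\le1$ almost surely, this gives regret at most $CL^2\sqrt{SAT}$ for every $T$.

## 4 Upper Bound for Unknown u

We first show that finding a good policy requires neither $\epsilon$ nor $u$. A run that ignores the rewards locates $\sigma$ within a polynomial factor, unless all policies are already nearly optimal.

**Theorem 4.1** (Parameter-free policy search)**.** For every $1\le n\le T$, there is a procedure that uses neither $\epsilon$ nor $u$, plays at most $n$ episodes, and returns a deterministic stationary policy $\hat\pi$ with the following guarantee. For all $(\epsilon,u)$ and all $\underline\nu\in\mathcal M_{\epsilon,u}$, with probability at least $1-2/T$,
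$$J^*-J(\hat\pi)\le C\sigma\big(SAL^6/n\big)^{1/q}.$$

*Proof.* Let $n_0:=\lfloor n/(30L^2)\rfloor$. If $n_0<C_1\Lambda$, for a large constant $C_1$, any policy satisfies the bound. Otherwise, a *trial* consists of two steps.

1. Run $\mathsf B(\infty)$ for $n_0$ episodes, and let $\rho$ be the largest absolute reward observed. If $\rho=0$, set $\rho:=1$.
2. For each integer $k$ with $|k|\le2L$, run a fresh copy of $\mathsf B(2^k\rho)$ for $n_0$ episodes. Keep the policy of a uniformly random episode as a candidate.

Perform $3L$ independent trials. Then play each candidate for $n_0$ episodes, and return the one whose returns have the largest median of means. This uses at most $3L(8L+3)n_0\le n$ episodes.

To analyze step 1, define an auxiliary instance. It replaces an outcome $(r,s')$ by $(1,\bot)$ if $|r|>\sigma/(HT)$, and by $(0,s')$ otherwise. Let $\eta$ be its optimal value, and let $C_2$ be a large constant.

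Suppose first that $\eta\le C_2\Lambda/n_0$. By Hölder's inequality, every stationary policy in the original instance has $|J(\pi)|\le\sigma/T+\sigma\eta^{1/q}$. Any output then satisfies the bound.

Suppose now that $\eta>C_2\Lambda/n_0$. The auxiliary instance belongs to $\mathcal M_{1,\eta}$. Until its first reward of 1, the run of $\mathsf B(2C_0)$ on it coincides with step 1. Let $\kappa$ be the episode of this reward, capped at $n_0$. Sum (10), with $\epsilon=1$, $u=\eta$ and $M=2C_0$, over $t\le\kappa$. The total reward up to episode $\kappa$ is at most 1, so
$$\tfrac\eta2\,\mathbb E\kappa\le1+2C_0^3\Lambda.$$
For $C_2$ large, step 1 therefore observes a reward exceeding $\sigma/(HT)$ in absolute value with probability at least $3/4$. The largest absolute reward observed has expectation at most $2T\sigma$. Hence, with probability at least $1/2$,
$$\sigma/(HT)<\rho\le8T\sigma.$$

In that case, one of the scales in step 2 lies in $[M^*,2M^*]$, where $M^*:=\sigma(n_0/\Lambda)^{1/p}\in[\sigma,T\sigma]$. By (10) and Markov's inequality, its candidate is $C\sigma(\Lambda/n_0)^{1/q}$-optimal with probability at least $1/2$. All trials fail with probability at most $(3/4)^{3L}\le1/T$.

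For $n_0\ge C\ln(2/\delta')$ i.i.d. samples with $p$-th absolute moment at most $\sigma^p$, the median of means has error at most $C\sigma(\ln(2/\delta')/n_0)^{1/q}$ with probability at least $1-\delta'$. Its number of groups depends only on $n_0$ and $\delta'$ [Bubeck et al., 2013, Lemma 2]. Taking $\delta'=1/(15L^2T)$ and a union bound over the at most $15L^2$ candidates concludes the proof. ∎

**Theorem 4.2** (The trade-off is attained)**.** Let $n(\cdot)$ be non-decreasing, with $1\le n(T)\le T$ and $n(T)/T$ non-increasing. There is a strategy that uses only $S$, $A$, $H$ and $n(\cdot)$ such that, for all $(\epsilon,u)$, all $\underline\nu\in\mathcal M_{\epsilon,u}$ and all $T$,
$$R_T(\underline\nu)\le C\sigma\Big(L\,n(T)+T\big(SAL^6/n(T)\big)^{1/q}\Big).$$
If $n(T)/L^6\to+\infty$, then also
$$\limsup_{T\to+\infty}\frac{R_T(\underline\nu)}{L\,n(T)}\le6\sigma.$$

*Proof.* Use epochs of lengths $T_k=2^k$, for $k\ge0$. In epoch $k$, run the procedure of Theorem 4.1 with horizon $T_k$ and budget $n(T_k)$, and play its output for the rest of the epoch. At most $L$ epochs begin by episode $T$, and each has $T_k\le T$. The regret of such an epoch is at most
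$$2\sigma n(T_k)+4\sigma+C\sigma T_k\big(SAL^6/n(T_k)\big)^{1/q}.$$
Since $T_k\,n(T_k)^{-1/q}\le T_k^{1/p}(T/n(T))^{1/q}$, the last terms sum geometrically. This gives the first claim.

There are finitely many deterministic stationary policies. On a fixed instance, the accuracy in Theorem 4.1 is therefore eventually smaller than all their positive gaps. From then on, the output is optimal with probability at least $1-2/T_k$, and the last term disappears. This gives the second claim. ∎

Consider schedules with $L^6\ll n(T)\le(SA)^{\frac1{q+1}}T^{\frac q{q+1}}$. Up to logarithmic factors, the two rates are $\Phi_{dep}=n$ and $\Phi_{free}=T(SA/n)^{1/q}$, so that
$$\Phi_{dep}(T)\,\Phi_{free}(T)^{\frac{1+\epsilon}\epsilon}=SA\cdot T^{\frac{1+\epsilon}\epsilon}.$$
This matches Theorem 2.1(i), including the factor $SA$, up to logarithms and constants depending on $\epsilon$. The choice $n(T)=\min\{T,(SA)^{\frac1{q+1}}T^{\frac q{q+1}}\}$, which uses $\epsilon$ but not $u$, gives the minimax rate
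$$\Phi_{free}(T)\le CL^3(SA)^{\frac\epsilon{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}.$$

## 5 Non-Positive Rewards

With non-positive rewards, $\mathsf B(M)$ is optimistic at every scale. We can then tune $M$ from the observable statistics $X_t$.

**Theorem 5.1** (No polynomial price for costs)**.** There is a strategy that uses neither $\epsilon$ nor $u$ such that, for all $(\epsilon,u)$, all $T$ and all $\underline\nu\in\mathcal M_{\epsilon,u}$ with non-positive rewards,
$$R_T(\underline\nu)\le C\sigma(SAL^5)^{1/q}T^{1/p}.$$

*Proof.* By the doubling trick, we may assume that $T$ is known. We may also assume $T\ge\Lambda$, since otherwise the bound $2\sigma T$ suffices. Let $G^{(t)}$ be the return of episode $t$.

Play any policy until a return $G\neq0$ is observed, and set $M:=|G|/T$. Then proceed in phases, each running a fresh copy of $\mathsf B(M)$. A phase ends as soon as the sum of its $X_t$ exceeds $\Lambda$, or its last return $G$ satisfies $|G|>2TM$. The next scale is $\max\{2M,|G|/T\}$.

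We first bound the sum $M_{tot}$ of the scales of all phases. Let $M^*:=\sigma(T/\Lambda)^{1/p}\geq\sigma$. Scales at least double, so those set to $|G|/T$ sum to at most $2\max_t|G^{(t)}|/T$, whose expectation is at most $2\sigma$. Every other scale is twice that of a phase whose $X_t$ summed to more than $\Lambda$. By (7), for a phase with $M\ge C_3M^*$ and $C_3$ large, this has conditional probability at most
$$\big(CT(\sigma/M)^p+1\big)/\Lambda\le1/4.$$
The scales below $C_3M^*$ sum to at most $2C_3M^*$. Therefore
$$\mathbb EM_{tot}\le2\sigma+4C_3M^*+\tfrac12\mathbb EM_{tot}.$$
The expectation is finite because there are at most $T$ phases. Hence $\mathbb EM_{tot}\le CM^*$.

Let $t_0$ be the first episode with $|G^{(t)}|>\sigma/T$, capped at $T$. Since $J^*\le0$, the regret up to $t_0$ is at most
$$\mathbb E\sum_{t\le t_0}|G^{(t)}|\le\sigma+\mathbb E\max_t|G^{(t)}|\le2\sigma T^{1/p}.$$

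All later episodes belong to phases with $M\ge\sigma/(2T^2)$. The number $\mathcal N$ of these phases is at most $\log_2(1+2T^2M_{tot}/\sigma)$, so $\mathbb E\mathcal N\le CL$ by Jensen's inequality. In each phase the $X_t$ sum to at most $\Lambda+1$, and so at most $\Lambda+1$ returns exceed $M$ in absolute value.

Sum (8), without its first term, over these phases. Use Hölder's inequality for the large returns and Lemma 3.3 within each phase. The events $\mathcal G_t^c$ cost at most $2\sigma$ per phase in expectation. The regret of these phases is at most
$$\sigma T^{1/p}\big((\Lambda+1)\mathbb E\mathcal N\big)^{1/q}+C\Lambda\,\mathbb EM_{tot}+2\sigma\mathbb E\mathcal N\le C\sigma(\Lambda L)^{1/q}T^{1/p},$$
which concludes the proof. ∎

When $\epsilon=1$, under the conditions of Theorem 2.1 and up to logarithmic factors, the minimax regret is $\sqrt{uSAT}$ if $u$ is known or the rewards are non-positive. For general rewards and unknown $u$, it is $\sqrt u\,(SA)^{1/3}T^{2/3}$.

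## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *Conference on Learning Theory*, 2020.

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *The Annals of Probability*, 4(6):925–939, 1976.

D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. *arXiv:2606.20107*, 2026.

Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. *arXiv:2602.01295*, 2026.

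C. Dann, C.-Y. Wei, and J. Zimmert. A unified algorithm for stochastic path problems. In *Algorithmic Learning Theory*, 2023.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv:2611.12140*, 2026.

G. Genalti and A. M. Metelli. A regret lower bound for u-adaptive heavy-tailed bandits. Technical note.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv:2607.29460*, 2026.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. (ε, u)-adaptive regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, 2024.

H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *arXiv:2006.03378*, 2020.

B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. In *Advances in Neural Information Processing Systems*, 2021.

J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In *Advances in Neural Information Processing Systems*, 2021.

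Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Conference on Learning Theory*, 2021.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. In *Conference on Learning Theory*, 2024.

V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. In *Artificial Intelligence and Statistics*, 2021.
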